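# The critical dimension for finding stationary points of noisy functions on a box is eight

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

How many noisy function values are needed to find an ε-stationary point of a nonconvex function on a box of fixed dimension n, when a Lipschitz constant of the gradient is known? For independent errors of bounded variance, known methods use about $\varepsilon^{-6}$ values, and $\varepsilon^{-4}$ are necessary already for convex functions.

We give a randomized algorithm on nested grids that needs only $\varepsilon^{-4}$ values, up to logarithmic factors, when $n\le 8$. It tolerates an additional arbitrary error of size up to a constant times $\varepsilon^2$, and a variant needs no information about the size or type of the noise.

The dimension bound is sharp: for Gaussian noise and every $n\ge9$, the worst case exponent of every method exceeds 4. For $n\ge21$ and boxes of side proportional to $1/\varepsilon$, the exponent 6 cannot be improved, even when the initial optimality gap is bounded. The exact exponent on a fixed box remains open for $n\ge 9$.

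KEY WORDS: bound constrained optimization, noisy functions, grid algorithm, evaluation complexity, lower bounds.

MSC Classification: 90C56, 90C60, 62L20

## 1 Introduction

The problem studied here is

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=[0,b]^n. \tag{1}$$

Any box can be scaled to this form. The function $f$ is differentiable with gradient $g$, and for a known $\gamma>0$,

$$|f(x+s)-f(x)-g(x)^Ts|\le\frac\gamma2\|s\|^2\qquad(x,\;x+s\in\Omega), \tag{2}$$

where $\|\cdot\|$ is the maximum norm. The $j$-th evaluation is made at a point $x^j\in\Omega$ and returns $f(x^j)+\beta_j+\xi_j$, where

$$|\beta_j|\le\Delta,\qquad E[\xi_j\mid\text{past}]=0,\qquad E[\xi_j^2\mid\text{past}]\le\sigma^2. \tag{3}$$

Thus $\xi_j$ is a measurement error, and $\beta_j$ is a systematic error that may depend arbitrarily on the past.

We measure stationarity by the projected gradient

$$\chi(x)=\max_i\,\min\{|g_i(x)|,\ \gamma\,d_i(x)\}, \tag{4}$$

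where $d_i(x)$ is the distance from $x_i$ to the bound in the downhill direction. It satisfies $\chi\le\|g^{red}\|$, where the reduced gradient $g^{red}$ arises from $g$ by zeroing the components with $d_i=0$. For a target accuracy $\varepsilon$ we write

$$\kappa=\gamma b/\varepsilon,\qquad V=\sigma^2\gamma^2/\varepsilon^4. \tag{5}$$

Up to a constant, $V$ is the cost of estimating one partial derivative at one point to accuracy $\varepsilon$ by averaged differences.

Elster & Neumaier [7] treated (1) for low-dimensional problems with expensive evaluations and noise of unknown type. They proved that, for bounded noise, their grid algorithm visits a point whose reduced gradient is of order $\sqrt{\gamma\Delta}$ as $\Delta\to0$. Their proof uses only the finiteness of each grid, so it leaves open how many evaluations are needed.

For $\sigma>0$ this question has since been studied extensively. Stochastic trust region methods [4, 9] and randomized difference methods [2] need about $\varepsilon^{-6}$ evaluations, which corresponds to $\varepsilon^{-2}$ descent steps of cost $V$ each. Global optimization [13] leads to $\varepsilon^{-n-4}$. The lower bound $\varepsilon^{-4}$ goes back to Polyak & Tsybakov [14], and it is attained for strongly convex functions. For nonconvex functions the exponent 4 is known when one smooth sample function can be evaluated at two points [8], but repeated experiments do not offer this possibility.

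We show that the answer depends on the dimension. With $n,\gamma,\sigma$ fixed and logarithms ignored, the results are as follows.

* For $n\le8$, a fixed box and $\varepsilon\ge230\sqrt{\gamma\Delta}$, order $\varepsilon^{-4}$ evaluations suffice (Theorem 1). Finding a stationary point then costs no more than checking one. Neither $\sigma$ nor $\Delta$ has to be known (Theorem 2).
* For $n\ge9$, a fixed box and Gaussian noise, every method needs at least order $\varepsilon^{-4-1/40}$ evaluations (Theorem 3).
* For $n\ge21$, Gaussian noise and $b$ of order $1/\varepsilon$, every method needs order $\varepsilon^{-6}$ evaluations, even if the initial optimality gap is bounded (Theorem 3).

The number eight arises in the following way. On a grid $m$ times coarser than the finest one, the search can be confined to about $m^n$ cells. With randomization, only about $m^{n/2}$ of these have to be inspected. Each inspection is $m^4$ times cheaper than on the finest grid, because the values may be $m^2$ times less accurate. So no coarse grid costs more than the finest one if $n/2\le4$.

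Section 2 describes the algorithm and Section 3 analyzes it. We use the sampling argument of Aldous [3], penalties in the style of Ekeland [6], medians of means [12], and Lepskii's selection rule [11]. Section 4 proves the lower bounds. It adapts the relational adversary method of Aaronson [1] to Gaussian observations and applies it to functions with a hidden valley, a device that goes back to Vavasis [15].

For exact evaluations, the benefit of low dimension was studied by Vavasis [15], Bubeck & Mikulincer [5], and Hollender & Zampetakis [10]. The recent preprints [16, 17] continue this work for randomized methods with exact values and derivatives; in particular, [16] proves a lower bound for each fixed $n\ge6$ by comparing pairs of functions. We use no result from these papers and claim no novelty for the noiseless case.

Throughout, $c$ and $C$ denote positive constants that depend only on $n$.

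## 2 The algorithm

The algorithm has three positive integer parameters $K,r,\Lambda$. For $k=0,\dots,K$ put

$$h_k=2^{k-K}b,\qquad \eta_k=\gamma h_k^2,\qquad \lambda=\frac{\gamma h_0}{4K},\qquad s_k=\Big\lceil\min(2^{K-k},\,290K2^k)^{n/2}\Big\rceil. \tag{6}$$

The *$k$-cells* are the closed cubes of side $h_k$ in the regular subdivision of $\Omega$. A *grid point* is a vertex of a 0-cell. All evaluations are made at grid points.

The algorithm works with functions $F$ obtained from $f$ by adding at most $K$ penalty terms of the form $\lambda\|\cdot-z\|$. The penalties are known, so an evaluation of $f$ gives an evaluation of $F$. Three operations are used on level $k$.

*Measuring.* To measure $F$ at $x$, form $2\Lambda+1$ means of $\lceil16^{-k}r\rceil$ new evaluations each, and let $\hat F(x)$ be their median.

*Probing.* To probe a $k$-cell $Q$, measure $F$ at its vertices. Let $z_Q$ be a vertex with the least measured value, and call this value $\hat F(Q)$.

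*Improving.* To improve $x$ from a family of probed cells, measure $F$ at $x$ and pick the cell $Q$ with least $\hat F(Q)$. The result is $z_Q$ if $\hat F(Q)\le\hat F(x)-2\eta_k$, and $x$ otherwise.

The core is a recursive procedure $\mathrm{Search}_k(A,F,x)$, where $A$ is a union of $k$-cells and $x\in A$. It either *returns* a point at which $F$ is lower by at least $36\eta_k$, or it *halts* the whole algorithm with an output.

**Polling ($k=0$):**

STEP 1. Measure $F$ at $x$ and at the feasible points $x\pm h_0e^i$, where $e^1,\dots,e^n$ are the unit vectors.

STEP 2. If one of these points has a measured value $\le\hat F(x)-37\eta_0$, return it. Otherwise halt with output $x$.

For $k\ge1$ there are three phases. All operations in them refer to level $k$ and to the function $G=F+\lambda\|\cdot-x\|$.

**Phase I (sampling phase):**

STEP 1. Let $\mathcal B$ be the set of $k$-cells in $A$ at distance at most $36\eta_k/\lambda$ from $x$.

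STEP 2. Draw $s_k$ cells from $\mathcal B$ uniformly and independently, and probe them.

STEP 3. Improve $x$ from these cells, and call the result $x'$.

**Phase II (descent phase):**

STEP 1. Call $\mathrm{Search}_{k-1}(A,G,x')$, and let $x''$ be the point returned.

**Phase III (flooding phase):**

STEP 1. Measure $G$ at $x''$. A cell $Q$ probed in this phase is called *wet* if $\hat G(Q)\le\hat G(x'')+2\eta_k$.

STEP 2. Probe the $k$-cells in $A$ that contain $x''$. Then keep probing, once each, all $k$-cells in $A$ that intersect a wet cell. As soon as a wet cell $Q\notin\mathcal B$ appears, return $z_Q$.

STEP 3. If no cell is left to probe, let $A'$ be the union of the wet cells. Improve $x''$ from the wet cells to obtain $x'''$, and call $\mathrm{Search}_{k-1}(A',G,x''')$.

**Start:** Probe the $K$-cell $\Omega$ with $F=f$, and call $\mathrm{Search}_K(\Omega,f,z_\Omega)$. Should this call or a call in Step 3 of Phase III return, halt with an arbitrary output. We shall see that this happens only after a faulty measurement.

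Phase II is what keeps the flood small. After Phase I, few cells are clearly better than $x'$, but very many may be about equally good. Phase II moves below all of these by more than the resolution of level $k$, so that only the few better cells can become wet.

## 3 Convergence analysis

Assume that

$$\Delta+4\sigma/\sqrt r\le\eta_0/4. \tag{7}$$

A measurement on level $k$ is called *accurate* if its error is at most $\eta_k/4$.

**Proposition 1:** Given the past, a measurement is accurate with probability at least $1-e^{-\Lambda}$. If the measurements involved are accurate, then:

(i) after $Q$ is probed, both $\min_QF$ and $F(z_Q)$ are within $\eta_k$ of $\hat F(Q)$;

(ii) the result $x^+$ of improving $x$ satisfies $F(x^+)\le F(x)$, and $F(x^+)\le\min_QF+4\eta_k$ for every cell $Q$ of the family.

*Proof:* By Chebyshev's inequality, each mean has an error of at most $\Delta+4^{k+1}\sigma/\sqrt r\le\eta_k/4$, except with conditional probability at most $1/16$. The median can be inaccurate only if $\Lambda+1$ of the means are. This has probability at most $2^{2\Lambda+1}16^{-\Lambda-1}\le e^{-\Lambda}$.

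Every $y\in Q$ is a convex combination of the vertices of $Q$. The penalties together have Lipschitz constant at most $\gamma h_0/4$. Averaging (2) over the vertices therefore shows that some vertex $z$ has

$$F(z)\le F(y)+\tfrac12\gamma h_k^2+\tfrac14\gamma h_0h_k\le F(y)+\tfrac34\eta_k.$$

This gives (i).

If $x$ is replaced, (i) yields $F(x^+)\le\hat F(x)-\eta_k\le F(x)$ and $F(x^+)\le\min_QF+2\eta_k$ for all $Q$. Otherwise $F(x)\le\hat F(x)+\eta_k<\hat F(Q)+3\eta_k\le\min_QF+4\eta_k$ for all $Q$. □

A call $\mathrm{Search}_k(A,F,x)$ is *admissible* if $A$ is a union of $k$-cells, $x\in A$ is a grid point, $F$ contains at most $K-k$ penalties, and

$$\text{every }y\in A\text{ with }F(y)\le F(x)\text{ is an interior point of }A\text{ relative to }\Omega. \tag{8}$$

Note that every $k$-cell containing such an interior point lies in $A$.

**Proposition 2:** As long as all measurements are accurate, an admissible call has the following properties.

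(i) It either returns a grid point $z\in A$ with $F(z)\le F(x)-36\eta_k$, or it halts at a point with $\|g^{red}\|\le39\gamma h_0$.

(ii) Its subcalls are admissible, and the subcall in Phase III does not return.

(iii) The minimum of $G$ on any wet cell is less than its minimum on any cell drawn in Phase I.

*Proof:* We use induction on $k$. For $k=0$, the polled points lie in $A$ by (8), and a returned point has the required decrease. If the call halts, every polled point $z$ has $F(z)\ge F(x)-37.5\eta_0$, and hence $f(z)\ge f(x)-37.75\eta_0$. By (2), the derivative of $f$ in every feasible coordinate direction is then at least $-39\gamma h_0$.

Let $k\ge1$. Since $G\ge F$ and $G(x')\le G(x)=F(x)$, the call in Phase II is admissible. If it halts, we are done. Otherwise $G(x'')\le G(x')-36\eta_{k-1}=G(x')-9\eta_k$.

By Proposition 1(i), every cell probed in Phase III with $\min_QG\le G(x'')$ is wet. Conversely, every wet cell satisfies

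$$G(z_Q)\le G(x'')+4\eta_k\le G(x')-5\eta_k. \tag{9}$$

Together with Proposition 1(ii), this proves (iii). If a wet cell $Q$ lies outside $\mathcal B$, then

$$F(z_Q)=G(z_Q)-\lambda\|z_Q-x\|\le F(x)-36\eta_k,$$

as required.

Now suppose that Step 3 of Phase III is reached. Then $x'''\in A'$, and

$$G(x''')\le G(x'')\le F(x),\qquad G(x''')\le\min_{A'}G+4\eta_k. \tag{10}$$

Let $y\in A'$ with $G(y)\le G(x''')$. Then $F(y)\le F(x)$, so by (8) every $k$-cell containing $y$ lies in $A$. Each such cell intersects a wet cell, so it has been probed. It is wet because $G(y)\le G(x'')$. Hence $y$ is interior to $A'$, and the subcall is admissible.

By (10), no point of $A'$ is lower than $x'''$ by $9\eta_k$. Thus the subcall cannot return, and it halts as stated in (i). □

**Proposition 3:** There are constants $C_0,C_1\ge1$, depending only on $n$, with the following property. Let (7) hold, let $0<p\le1/2$, and let $\Lambda\ge C_0(K+\log(1/p))$. Then, with probability at least $1-p$, the algorithm halts at a point with $\|g^{red}\|\le39\gamma h_0$ after at most

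$$C_1\Lambda^{4+n/2}\Big(2^{Kn/4}+r\,2^{K\max(0,\,n/4-2)}\Big) \tag{11}$$

evaluations.

*Proof:* Since $36\eta_k/\lambda=144K2^kh_k$, we have $|\mathcal B|\le s_k^2$. Call the draw in Phase I *unlucky* if more than $\Lambda s_k$ cells of $\mathcal B$ have a smaller minimum of $G$ than all cells drawn. An unlucky draw misses the $\Lambda s_k$ best cells, which are determined before the draw. Its conditional probability is therefore at most $\exp(-\Lambda s_k^2/|\mathcal B|)\le e^{-\Lambda}$.

Consider the run up to the first inaccurate measurement or unlucky draw. The initial call is admissible. It cannot return, since $f(z_\Omega)\le\min_\Omega f+2\eta_K$.

A call that reaches Step 3 of Phase III never returns, so each level has at most one such call. All other calls make at most one subcall. Hence the number of calls grows by at most one from a level to the next finer one, and no level has more than $K+1$ calls.

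By Proposition 2(iii), a call on level $k$ finds at most $\Lambda s_k+1$ wet cells. Each cell intersects at most $3^n$ cells, so the call makes at most $C\Lambda s_k$ measurements.

In total there are at most $C\Lambda(K+1)^22^{Kn/2}$ measurements and draws. Each fails with conditional probability at most $e^{-\Lambda}$. For large $C_0$, the probability of any failure is thus at most $p$. Without a failure, Proposition 2(i) gives the gradient bound, and the number of evaluations is at most

$$C\Lambda^2K\sum_{k=0}^Ks_k(1+16^{-k}r),\qquad\text{where}\quad s_k\le CK^{n/2}\,2^{\min(k,K-k)n/2}.$$

The factor $2^{\min(k,K-k)n/2}$ is at most $2^{Kn/4}$. Its product with $16^{-k}$ is at most $1$ if $n\le8$, and at most $2^{K(n/4-2)}$ otherwise. This gives (11). □

**Theorem 1:** Assume (2) and (3). Let $\kappa\ge2$, $0<p\le1/2$ and $\varepsilon\ge230\sqrt{\gamma\Delta}$. With parameters computed from $n,b,\gamma,\sigma,\varepsilon,p$, the algorithm finds, with probability at least $1-p$, a point with $\chi\le\|g^{red}\|\le\varepsilon$ within

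$$C\Big(\kappa^{n/4}+V\kappa^{\max(0,\,n/4-2)}\Big)\log^{4+n/2}(\kappa/p) \tag{12}$$

evaluations. For $n\le8$ this is at most $C(\kappa^2+V)\log^8(\kappa/p)$.

*Proof:* Choose $K$ with $40\gamma h_0\le\varepsilon<80\gamma h_0$. Then $2^K<80\kappa$ and $\eta_0>\varepsilon^2/(6400\gamma)\ge8\Delta$. Hence (7) holds with $r=1+\lfloor(32\sigma/\eta_0)^2\rfloor\le1+CV$. Now apply Proposition 3. □

**Remark 1.** For large $n$ it pays to replace $\mathrm{Search}_l$, for one level $l$, by $4^l$ successive calls of $\mathrm{Search}_0$. This preserves Proposition 2(i). For fixed $b,\gamma,\sigma>0$, the count in the proof of Proposition 3 becomes $r(4^l+2^{(K-l)n/2}16^{-l})$, up to logarithms. The choice $l=\lfloor nK/(n+12)\rfloor$ then gives the exponent $6-24/(n+12)$. So on a fixed box the exponent 6 can be lowered in every dimension.

The schedule of repetitions in Section 2 does not involve $\sigma$. This allows us to dispense with all knowledge of the noise.

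**Theorem 2:** Let $n\le8$, $0<p\le1/2$, and let $N\ge2$ be such that $N_*=N/\log^9(N/p)\ge C$. There is a method that uses only $n,b,\gamma,N,p$ and makes at most $N$ evaluations, such that for all $\Delta,\sigma\ge0$ and under (2) and (3), its output satisfies

$$\chi\le C\Big(\sqrt{\gamma\Delta}+\sqrt{\gamma\sigma}\,N_*^{-1/4}+\gamma b\,N_*^{-4/n}\Big) \tag{13}$$

with probability at least $1-p$.

*Proof:* With large constants $C_2,C_3$, put

$$\Lambda=\lceil C_2\log(N/p)\rceil,\qquad r=\lfloor N/(C_3\Lambda^9)\rfloor,\qquad K^*=\lfloor(4/n)\log_2r\rfloor.$$

For each $K=1,\dots,K^*$, run the algorithm to obtain a candidate point. A run that would exceed $2C_1\Lambda^8r$ evaluations is stopped with an arbitrary candidate.

Next, test each candidate $x$ for each $L=1,\dots,K^*$. With $h=2^{-L}b$, measure $f$ at $x$ and at the feasible points $x\pm he^i$, using means of $r$ evaluations. The candidate *passes* test $L$ if none of these points has a measured value below $\hat f(x)-41\gamma h^2$. Output a candidate with the longest initial sequence of passed tests, or any point if $K^*=0$. Since $K^*\le\Lambda$, the total cost is at most $N$.

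Let $\nu=\Delta+4\sigma/\sqrt r$. Let $K_0$ be the largest $K\in\{1,\dots,K^*\}$ satisfying (7), with $K_0=0$ if there is none, and put $h^*=2^{-K_0}b$. Either $K_0=K^*$ or $\gamma(h^*/2)^2/4<\nu$. Therefore

$$\gamma h^*\le2\gamma b\,r^{-4/n}+4\sqrt{\gamma\nu},$$

and it suffices to show $\chi\le42\gamma h^*$. For $K_0=0$ this follows from $\chi\le\gamma b$.

Let $K_0\ge1$. By Propositions 1 and 3, with probability at least $1-p$ the candidate from run $K_0$ has $\|g^{red}\|\le39\gamma h^*$, and all test measurements have errors of at most $\gamma h^{*2}/4$. By (2), this candidate passes tests $1,\dots,K_0$, and hence so does the output. For each $i$, the output then has either $d_i<h^*$ or, by (2) and test $K_0$, $|g_i|\le42\gamma h^*$. □

The last term in (13) is $O(N_*^{-1/2})$. By Theorem 3(a) below, the other two terms are unavoidable up to logarithms, even when the noise is known.

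## 4 Lower bounds

Unless stated otherwise, in this section $\Delta=0$ and the $\xi_j$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. A method, possibly randomized, is *successful* if for every $f$ with (2) it makes at most $N$ evaluations and outputs a point of $S(f)=\{x\in\Omega:\chi(x)\le\varepsilon\}$ with probability at least $7/8$.

**Proposition 4:** Let $(f,\tilde f)$ be an exchangeable random pair of functions with (2), such that $S(f)$ and $S(\tilde f)$ are disjoint with probability at least $1/2$. Suppose that

$$E\big[(f(x)-\tilde f(x))_+^2\ \big|\ f\big]\le\theta\qquad\text{for all }x\text{ and }f. \tag{14}$$

Then every successful method has $N\ge\sigma^2/(4\theta)$.

*Proof:* Fix the pair and the internal randomness of the method. Let $P_j,\tilde P_j$ be the densities of the first $j$ observations under $f$ and $\tilde f$, and put

$$I_j=\int\frac{P_j\tilde P_j}{P_j+\tilde P_j}\le\frac12,\qquad I_0=\frac12.$$

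Given these observations, the next point $x$ is determined. Put $\delta=f(x)-\tilde f(x)$, and let $\varphi,\tilde\varphi$ be the two densities of the next observation. For $0\le a\le1$, the Cauchy–Schwarz inequality gives

$$\int\frac{\varphi\tilde\varphi}{a\varphi+(1-a)\tilde\varphi}\ge\Big(\int\sqrt{\varphi\tilde\varphi}\Big)^2=e^{-\delta^2/(4\sigma^2)}.$$

Taking $a=P_j/(P_j+\tilde P_j)$, we obtain

$$I_j-I_{j+1}\le\frac1{4\sigma^2}\int\min(P_j,\tilde P_j)\,\delta^2\le\frac1{4\sigma^2}\int\big(P_j\,\delta_+^2+\tilde P_j\,(-\delta)_+^2\big).$$

The density $P_j$ does not depend on $\tilde f$. By (14) and exchangeability, the right side has expectation at most $\theta/(2\sigma^2)$. Thus $EI_N\ge1/2-N\theta/(2\sigma^2)$.

If $S(f)$ and $S(\tilde f)$ are disjoint, then $I_N\le\int\min(P_N,\tilde P_N)$ is at most the sum of the two failure probabilities. Averaging over the internal randomness and the pair gives $EI_N\le\frac12\cdot\frac14+\frac12\cdot\frac12=\frac38$, and the claim follows. □

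The hard functions have a long descending valley. A deep valley is cheap to follow, so we let it open repeatedly into wide halls. The exit of a hall is hard to find directly. It can also be reached along a new valley in the floor of the hall, but that valley starts at depth zero, where following it costs order $V$. The halls are placed so sparsely that sampling cannot skip them.

**Building blocks.** We work in units in which $\varepsilon$ and $\gamma$ are of order one. Points are written as $(t,y)\in\mathbb R\times\mathbb R^d$ with $d=n-1\ge8$. We call $t$ the time, and $|\cdot|$ is the Euclidean norm. Put

$$\psi(z)=1-(1-z)_+^3,\qquad U(a,q)=a\,\psi(q/a),\qquad U(0,q)=0.$$

Then $0\le U\le\min(a,3q)$, and $U=a$ for $q\ge a$. With $z=\min(1,q/a)$, the partial derivatives satisfy

$$U_q=3(1-z)^2,\qquad U_a=3z^2-2z^3,\qquad\max(0,1-U_q)\le U_a\le2\sqrt z. \tag{15}$$

Let $\alpha(t)$ equal $0$ for $t\le0$, $2t^2$ for $0\le t\le1$, and $4t-2$ for $t\ge1$. Since $\alpha'^2\le8\alpha$, (15) implies

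$$\alpha'\,U_a(\alpha,v^2)\le6v\qquad(v\ge0). \tag{16}$$

Let $4\sqrt T\le\rho\le T/10$ and $|u|\le\rho/2$. A *track* of length $T$, width $\rho$ and exit $u$ is a function $\Phi$ on $[0,T]\times\mathbb R^d$ with the following properties. The constant $\Gamma=\Gamma(n)\ge1$ is fixed in Proposition 5.

(T1) $\Phi=U(\alpha(t),|y|^2)$ for $t\le100$, and $\Phi=U(\alpha(t),|y-u|^2)$ for $t\ge T-1$.

(T2) $0\le\Phi\le\alpha(t)$, and $\Phi=\alpha(t)$ if $t\ge100$ and $|y|\ge\min(t/2,\rho)$.

(T3) $\nabla\Phi$ is $\Gamma$-Lipschitz, and $|\nabla(\Phi-t)|\ge1/40$ for $t\ge100$.

We continue $\Phi$ beyond $[0,T]$ by the formulas in (T1). Tracks will be assembled from three kinds of pieces.

A *tube* is the function $U(\alpha(t),|y-m(t)|^2)$ for $t\ge1$, where the center $m$ has a Lipschitz derivative with $|m'|\le1$ and $|m''|\le100/\sqrt t$.

The *hall* over a track $\Phi$ with data $T,\rho,u$, opened at time $\tau\ge100$, is

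$$H(t,y)=\Phi(s,y)+U\big(\alpha(t)-\alpha(s),\,q(s,y)\big),\qquad s=t-\tau\in[0,T], \tag{17}$$

where

$$q=|y|^2-U(|y|^2,R(s)^2)=|y|^2\Big(1-\frac{R(s)^2}{|y|^2}\Big)_+^3,\qquad R(s)=3\rho\,\psi\Big(\frac{(s-1)_+}{9\rho}\Big).$$

The radius $R$ satisfies $0\le R'\le1$. It vanishes for $s\le1$, is at least $\min(s/2,\rho)$ for $s\ge100$, and equals $3\rho$ for $s\ge T-1$. For $s\le0$, formula (17) gives the tube with center $0$.

The *wall* closes the hall. Given a number $\bar T$ with $\tau+T+\sqrt{\bar T}\le\bar T\le\rho^2$, it is

$$(1-\zeta)H+\zeta\,U(\alpha(t),|y-u|^2)\qquad\text{for }T\le s\le T+\sqrt{\bar T}, \tag{18}$$

where $\zeta=Z\big((s-T)/\sqrt{\bar T}\big)$ and $Z(z)=3z^2-2z^3$.

All pieces take values in $[0,\alpha(t)]$. If $|y|\ge6\rho$, then $q\ge15\rho^2\ge4\bar T$, so the hall and its wall equal $\alpha(t)$ there.

**Proposition 5:** The constant $\Gamma$ can be chosen so that every tube, hall and wall $\Psi$ has a $\Gamma$-Lipschitz gradient and satisfies $|\nabla(\Psi-t)|\ge1/40$.

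*Proof:* We begin with the curvature. The first derivatives of $U$ are bounded. Its second derivatives are at most $6/a$ in size and vanish for $q\ge a$. By the chain rule, a composition $U(a,q)$ has a $C$-Lipschitz gradient provided that

* $|\nabla a|^2\le Ca$ and $|\nabla^2a|\le C$ everywhere, and
* $|\nabla q|^2\le Cq$ and $|\nabla^2q|\le C$ on the set $q<a+1$.

To cover the zeros of $a$, replace $a$ by $a+\delta$ and let $\delta\downarrow0$.

This applies to tubes. It applies to $U(|y|^2,R^2)$ because $(R^2)'$ is $C$-Lipschitz. Hence $q$ is nonnegative with a $C$-Lipschitz gradient, which implies $|\nabla q|^2\le Cq$. So the criterion also applies to the second term of (17).

For $s\le100$, the first term of (17) is given explicitly by (T1). For $s\ge100$, we have $H=\Phi$ where $|y|\le R$, and $\Phi=\alpha(s)$ elsewhere. Thus $\nabla H$ has Lipschitz constant at most $\max(\Gamma,C)$, with $C$ independent of $\Gamma$.

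In (18), both interpolated functions are explicit, with values $O(\bar T)$, gradients $O(\sqrt{\bar T})$ and bounded second derivatives. Moreover $\zeta'=O(\bar T^{-1/2})$ and $\zeta''=O(\bar T^{-1})$. So walls have $C$-Lipschitz gradients too. We take $\Gamma$ to be the largest of these constants $C$.

For the gradient bound we use the following test at a given point. Suppose that there are numbers $v,\pi\ge0$ and a vector $w$ with $|w|\le2$ such that, for $D=\partial_t+w^T\nabla_y$,

$$|\nabla_y\Psi|\ge2v\pi,\qquad D\Psi\ge4(1-\pi),\qquad\text{and}\quad D\Psi\le18v\ \text{ if }v\le1. \tag{19}$$

If $v\le1/40$ or $\pi\le1/2$, then $|D(\Psi-t)|\ge1/2$. Otherwise $|\nabla_y\Psi|\ge1/40$. In both cases $|\nabla(\Psi-t)|\ge1/40$.

*Tube.* Take $v=|y-m|$, $\pi=U_q(\alpha,v^2)$ and $w=m'$. Then $D\Psi=4U_a$, and (19) follows from (15) and (16).

*Hall.* Write $v=|y|$, $a=\alpha(s)$ and $\bar a=\alpha(t)-\alpha(s)\ge398$. Both terms of (17) are nondecreasing in $v$ for $s\le100$.

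For $0<s\le1$ we have $q=v^2$, and $a',\bar a'\ge0$ with $a'+\bar a'=4$. By (15) and (16), the test holds with $w=0$ and $\pi=U_q(a,v^2)+U_q(\bar a,v^2)$. The case $s=0$ follows by continuity.

For $s>1$, $\bar a$ is constant. If $v>R$, put $z=R^2/v^2$. Then

$$\partial_vq=2v(1-z)^2(1+2z),\qquad\partial_sq=-6RR'(1-z)^2.$$

So $Dq=0$ for the outward radial vector $w$ of length $3R'\sqrt z/(1+2z)\le2$. If $v\le R$, then $Dq=0$ with $w=0$.

For $1<s\le100$, take this $w$ and $\pi=U_q(a,v^2)$. Then $DH=4U_a(a,v^2)+2v\pi|w|$, and (19) holds. For $s>100$ and $v>R$, we have $DH=4$. For $s>100$ and $v\le R$, we have $\nabla H=\nabla\Phi$, and (T3) applies.

*Wall.* Let $v=|y-u|$. If $v^2\ge\alpha(t)$, then $\partial_t\Psi=4+\zeta'(\alpha(t)-H)\ge4$. Otherwise $|y|<\rho/2+2\sqrt{\bar T}<R$, so that locally

$$\Psi=(1-\zeta)U(\alpha(s),v^2)+\zeta U(\alpha(t),v^2).$$

The contribution of $\zeta'$ to $\partial_t\Psi$ lies in $[0,3v^2]$. Hence (19) holds with $w=0$ and $\pi=(1-\zeta)U_q(\alpha(s),v^2)+\zeta U_q(\alpha(t),v^2)$. □

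A *$(T,\rho,\theta)$-pair* is an exchangeable random pair $(\Phi,\tilde\Phi)$ of tracks of length $T$ and width $\rho$ that satisfies (14), and in which, given $\Phi$, the exit of $\tilde\Phi$ is uniform in the ball $|u|\le\rho/2$.

**Proposition 6:** For $4\sqrt T\le\rho\le T/10$ there is a $(T,\rho,16T^2)$-pair. If $\rho=T/10$, there is a $(T,\rho,C)$-pair.

*Proof:* Let $u,\tilde u$ be independent and uniform in the ball of radius $\rho/2$. Put

$$\Phi=U(\alpha(t),|y-\omega(t)u|^2),\qquad\omega(t)=\psi\big(\alpha(t-100)/(2T)\big),$$

and define $\tilde\Phi$ in the same way from $\tilde u$. The center $\omega u$ rests for $t\le100$ and for $t\ge T/2+101$. Its speed is at most $0.3$. Its acceleration is at most $1$ on $[100,101]$ and at most $2/T$ elsewhere. Since $\sqrt{\alpha(t)}\le2\sqrt t$, both functions are tracks, and (14) holds with $\theta=16T^2$.

The difference $\Phi-\tilde\Phi$ is at most $4t$, and it is positive only if $|y-\omega\tilde u|<2\sqrt t$. For $t\ge200$ we have $\omega\ge t/(2T)$. If $\rho=T/10$, this event then has probability at most $(80/\sqrt t)^d$. As $d\ge4$, (14) holds with a constant $\theta$. □

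The next result joins $J$ short tracks into a long one. The first term of (20) says that their costs add up. The other terms account for finding the exit of a hall, a later tube, or a later hall by sampling.

**Proposition 7:** Suppose that a $(T',\rho',\theta')$-pair exists, and let $J$ be a positive integer with

$$\sqrt T\le\rho'\le\rho/12,\qquad\max(\rho,T')\le T/(24J).$$

Then there is a $(T,\rho,\theta)$-pair with

$$\theta=\frac{\theta'}J+CT^2\left[\frac1J\Big(\frac{\sqrt T}{\rho'}\Big)^d+\Big(\frac{\sqrt T}{\rho}\Big)^d+\frac{JT'}{T}\Big(\frac{\rho'}{\rho}\Big)^d\right]. \tag{20}$$

*Proof:* Divide $[T/3,2T/3]$ into periods $1,\dots,J$ of length $\ell=T/(3J)$, and call $[2T/3,T]$ period $J+1$. Choose the following data independently:

* points $m_1,\dots,m_{J+1}$, uniform in the ball of radius $\rho/2$;
* for $j\le J$, a time $\tau_j$, uniform in the third quarter of period $j$;
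* for $j\le J$, a track $\Phi_j$ with exit $u_j$, distributed as a member of the given pair.

Put $m_0=u_0=0$. Up to time $T/3$, let $\Phi=U(\alpha(t),|y|^2)$. During the first $\ell/2$ time units of period $j$, let $\Phi$ be the tube whose center moves along the segment from $m_{j-1}+u_{j-1}$ to $m_j$, with time profile $Z$. Then the center rests.

For $j\le J$, the hall over $\Phi_j$ opens at time $\tau_j$ and is followed by its wall with $\bar T=T$, both translated by $m_j$. Together they last at most $2T'\le\ell/4$. For the rest of the period, $\Phi$ is the tube with center $m_j+u_j$.

The moving centers have speed at most $6\rho/\ell\le1$ and acceleration at most $48\rho/\ell^2\le6/\sqrt T$. Consecutive pieces agree to first order where they meet, so Proposition 5 gives (T3). Property (T2) follows from $2\sqrt T\le2\rho'$ and $6\rho'\le\rho/2$. Thus $\Phi$ is a track with exit $m_{J+1}$.

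To define $\tilde\Phi$, draw $i$ uniformly from $\{1,\dots,J\}$. Keep the data of the periods before $i$, and keep $m_i$ and $\tau_i$. Replace $\Phi_i$ by its partner $\tilde\Phi_i$ in the given pair, and draw all data of later periods afresh. The resulting pair is exchangeable, and the exit of $\tilde\Phi$ has the required law.

To verify (14), condition on the data of $\Phi$, and fix a point $(t,y)$ in period $j$. The difference $\delta=\Phi(t,y)-\tilde\Phi(t,y)$ is at most $4T$, and it vanishes if $i>j$.

The case $i=j$ has probability at most $1/J$. Before the hall, $\delta=0$. In the hall, $\delta$ is a value of $\Phi_j-\tilde\Phi_j$ at a fixed point, which contributes at most $\theta'/J$. From the wall on, $\delta>0$ requires $|y-m_j-\tilde u_j|<2\sqrt T$. This has conditional probability at most $C(\sqrt T/\rho')^d$.

If $i<j$, we use that $\delta>0$ requires $\tilde\Phi(t,y)<\alpha(t)$. Suppose first that $t$ lies in the moving part of the period. Then $y$ must be within $2\sqrt T$ of a fixed convex combination of the independent points $\tilde m_{j-1}+\tilde u_{j-1}$ and $\tilde m_j$, one of which has weight at least $1/2$.

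* If $i<j-1$, both $\tilde m_{j-1}$ and $\tilde m_j$ are fresh, and the conditional probability is at most $C(\sqrt T/\rho)^d$.
* If $i=j-1$, which has probability $1/J$, then $\tilde u_{j-1}$ is uniform and $\tilde m_j$ is fresh. The conditional probability is at most $C(\sqrt T/\rho')^d$.

Later in the period, the set of $y$ with $\tilde\Phi(t,y)<\alpha(t)$ is the translate by $\tilde m_j$ of a set independent of $\tilde m_j$. It lies in a ball of radius $2\sqrt T$, unless $\tilde\tau_j\le t\le\tilde\tau_j+2T'$. The exception has probability at most $8T'/\ell$, and then the set lies in a ball of radius $6\rho'$. So the probability that $\delta>0$ is at most $C(\sqrt T/\rho)^d+C(T'/\ell)(\rho'/\rho)^d$.

Adding these contributions gives (20). □

**Theorem 3:** Let $\kappa\ge C$.

(a) For every $n$, a successful method has $N\ge V/1024$, even if $f$ is known to be convex. If errors $\beta_j$ with $\Delta\ge8\varepsilon^2/\gamma$ are allowed, no method is successful.

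(b) For $n\ge9$, a successful method has

$$N\ge cV\kappa^{\delta_n},\qquad\delta_n=\frac{n^2-9n+4}{2(n^2-1)}\ge\frac1{40}. \tag{21}$$

(c) For $n\ge21$, a successful method has $N\ge cV\kappa/\log^{15}\kappa$.

Parts (b) and (c) remain true if the method is given a point $x^0$ with $f(x^0)-\min_\Omega f\le C\varepsilon b$.

*Proof:* Part (a) is the classical two-point argument, included for completeness. With $t=x_1-b/2$ and $a=4\varepsilon/\gamma$, put

$$f_\pm=\frac\gamma2\Big(\frac{t^2}2\pm a^2\sin\frac ta\Big).$$

These functions are convex and satisfy (2). We have $f_+'\ge2\varepsilon$ for $t\ge0$ and $f_-'\le-2\varepsilon$ for $t\le0$, so $S(f_+)$ and $S(f_-)$ are disjoint. Both functions are within $8\varepsilon^2/\gamma$ of $\gamma t^2/4$. This proves the second assertion, and Proposition 4 gives the first.

For (b) and (c) we construct pairs of tracks for all large $T$, and then place them in a box.

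*Pairs for $n\ge9$.* Put

$$\rho'=T^{1/2+2/d},\qquad T'=10\rho',\qquad J=\lceil T^{\delta_n}\rceil,\qquad\rho=T/(24J).$$

The definition of $\delta_n$ says that $(n+1)\delta_n=n(1/2-2/d)-2$. In particular $\delta_n<1/2-2/d$. So for large $T$, Proposition 7 applies to the $(T',\rho',C)$-pair of Proposition 6. Moreover,

$$T^2(\sqrt T/\rho')^d=1,\qquad JT'/T\le\rho'/\rho,\qquad(\rho'/\rho)^n\le CT^{-2-\delta_n}.$$

It follows that $T^2(\sqrt T/\rho)^d=(\rho'/\rho)^d\le C/T$. Hence (20) gives $\theta\le CT^{-\delta_n}$.

*Pairs for $n\ge21$.* Fix a large $T_0$. We construct a $(T,T^{4/5},\theta(T))$-pair for every $T\ge T_0$. For $T<T_0^{5/4}$ we use Proposition 6, so that $T\theta(T)\le C$. For larger $T$ we apply Proposition 7 recursively, with

$$T'=\rho=T^{4/5},\qquad\rho'=T^{16/25},\qquad J=\lfloor T^{1/5}/24\rfloor\ge T^{1/5}/25.$$

After multiplication by $T^2$, the three terms in the bracket of (20) are at most $25T^{1.8-0.14d}$, $T^{2-0.3d}$ and $T^{2-0.16d}$. For $d\ge20$ each of these is $O(1/T)$. Therefore

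$$T\theta(T)\le25\,T'\theta(T')+C.$$

The recursion has depth at most $\log\log T/\log(5/4)$. Since $\log25/\log(5/4)<15$, we obtain $\theta(T)\le CT^{-1}\log^{15}T$.

*Embedding in a box.* For a track $\Phi$ from one of these pairs, let $H$ be its hall opened at $\tau=nT^2$. Put

$$\phi(s,y)=H(\tau+s,y)-s\qquad\text{on }[0,T]\times[-T/2,T/2]^d.$$

The difference $\phi-\Phi$ is not random, so (14) holds for $(\phi,\tilde\phi)$ with the same $\theta$. By Proposition 5, $\phi$ satisfies (2) with constant $n\Gamma$, and $|\nabla\phi|\ge1/40$ everywhere. Also $\phi(0,0)-\min\phi\le T$.

Let $c_0=1/(100n)$, and consider a point with $\chi\le c_0$, where $\chi$ is formed with the constant $n\Gamma$. Within distance 1 of a lateral face, $\nabla_y\phi$ is a nonnegative multiple of $y$, so that face does not lie downhill. Hence all components of $\nabla_y\phi$ are at most $c_0$ in size. Thus $|\nabla_y\phi|\le1/100$, and consequently $|\partial_s\phi|>c_0$. This leaves two cases: $s\le c_0$ with $\partial_s\phi>0$, or $s\ge T-c_0$ with $\partial_s\phi<0$.

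In the first case, the choice of $\tau$ and (15) give $|\nabla_y\phi|\ge4|y|$, so $|y|\le1/400$. But then (19) yields $\partial_s\phi\le18|y|-1<0$, a contradiction. In the second case $|y-u|<2\sqrt T$, since otherwise $\partial_s\phi=3$.

The solution sets of $\phi$ and $\tilde\phi$ are therefore disjoint unless $|u-\tilde u|<4\sqrt T$. For large $T$, this exception has probability at most $(8\sqrt T/\rho)^d\le1/2$.

Finally, put $T=c_0\kappa/(n\Gamma)$ and $h=b/T$. After translating the box, define

$$f(x)=\frac{\gamma h^2}{n\Gamma}\,\phi(x/h).$$

Then $f$ satisfies (2), and the tolerance $c_0$ for $\phi$ corresponds to the tolerance $\varepsilon$ for $f$. Function values are multiplied by a constant times $\varepsilon^2/\gamma$. So the initial gap is at most $C\varepsilon b$, and Proposition 4 gives $N\ge cV/\theta$. This proves (b) and (c). □

**Corollary.** Fix $n$ and $\gamma,\sigma>0$. Let the noise be Gaussian with $\Delta=0$, and let $\varepsilon\to0$.

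(i) On a fixed box, the least budget of a successful method is $\varepsilon^{-4+o(1)}$ if and only if $n\le8$.

(ii) Let $b=1/\varepsilon$, and restrict $f$ by $f(x^0)-\min_\Omega f\le C$, where $x^0$ is the center of a face and $C$ is a sufficiently large constant. Then the least budget is $\varepsilon^{-4+o(1)}$ for $n\le8$, and $\varepsilon^{-6+o(1)}$ for $n\ge21$.

*Proof:* Part (i) follows from Theorems 1 and 3.

In (ii) we have $\kappa=\gamma/\varepsilon^2$. For $n\le8$, Theorem 1 gives the upper bound. For the lower bound, use the functions $f_\pm$ from Theorem 3(a), now with $t=x_1-a$ and $x^0$ in the face $x_1=0$. Their solution sets remain disjoint because $\gamma a>\varepsilon$, and their initial gaps are $O(\varepsilon^2)$.

For $n\ge21$, Theorem 3(c) gives the lower bound. For the upper bound, poll repeatedly from $x^0$, with $K$ and $r$ as in Theorem 1 and $\Lambda$ a large multiple of $\log(1/\varepsilon)$. Each return lowers $f$ by $36\eta_0$, so the process halts after $O(\varepsilon^{-2})$ polls of cost $\varepsilon^{-4+o(1)}$ each. □

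Table I collects the bounds for a fixed box.

Table I: Bounds for the exponent of $1/\varepsilon$ in the least number of evaluations on a fixed box (lower bounds rounded down)

| $n$ | lower bound | upper bound |
|---|---|---|
| 1 to 8 | 4 | 4 |
| 9 | 4.025 | 4.25 |
| 10 | 4.070 | 4.5 |
| 11 | 4.108 | 4.75 |
| 12 | 4.139 | 5 |
| 13 to 20 | $4+\delta_n$ | $6-24/(n+12)$ |
| 21 and more | 5 | $6-24/(n+12)$ |

## 5 Conclusions

For at most eight variables, stochastic noise makes a stationary point of a smooth nonconvex function on a box no harder to find than that of a convex function, apart from logarithmic factors. One algorithm on nested grids, given only a curvature bound and a budget, attains this rate together with the optimal limit accuracy $\sqrt{\gamma\Delta}$ for systematic errors. From nine variables on, nonconvexity costs an additional power of $1/\varepsilon$ in the worst case. From 21 variables on, the exponent 6 of ordinary descent is optimal on boxes of side $1/\varepsilon$.

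These are asymptotic worst case results. The constants in Theorems 1 and 2 are large and grow at least exponentially with $n$, and the algorithm has not been tested numerically. We do not claim that the logarithmic factors or the noiseless term $\kappa^{n/4}$ in (12) are best possible. The main question left open is the exact exponent in Table I for $n\ge9$.
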